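# Exact Least Squares for Panel Models with Coefficient-Specific Jumps in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares estimation of common structural breaks is routine, but no efficient exact method has been available when each slope parameter has its own break dates. In this paper, a multiresolution search is proposed that returns the global least squares estimator and certifies its optimality. For a fixed number of regressors and noisy data, it runs in polynomial time with high probability. If the number of jumps is at most polylogarithmic, its cost is linear in the sample size up to logarithmic factors. The jumps may be arbitrarily small, and the method covers the two-way fixed effects estimator. The key result is that noise makes the criterion grow quadratically away from its global minimizer, whatever the design. We also show that the noise is indispensable. In the worst case the problem is NP-hard with two regressors, and under the exponential time hypothesis the exponent of brute-force enumeration is optimal up to a constant factor.

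## 1 Introduction

A relationship observed over many periods rarely changes in all its components at once. Forcing the slopes to share their break dates wastes observations and conceals which effect has changed. Bada, Kneip, Liebl, Mensinger, Gualtieri and Sickles (2022) therefore study the model

$$
Y_{it}=\sum_{p=1}^P X_{it,p}\,\beta_{t,p}+\alpha_i+\theta_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}
$$

in which each slope is a step function with its own unknown jump dates.

The natural estimator minimizes the sum of squared residuals over all dates and levels, possibly with a penalty. When the dates are common, the criterion of a time series regression adds up over regimes, and Bai and Perron (2003) minimize it with $O(T^2)$ fits. When the dates are individual, the regimes of different coefficients overlap and this recursion fails. Enumeration takes about $T^S$ fits for $S$ jumps. Bada et al. avoid the obstacle with a Haar wavelet procedure that needs only $O(T)$ local fits but does not minimize the criterion. We ask whether the exact minimizer is available at a comparable cost.

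We make three contributions.

1. **Exact computation.** We construct a search over dyadic intervals whose output is always the global minimizer. In a well-conditioned model with at most $S$ jumps, it needs $T(S\log T)^{O(P)}$ operations with high probability, apart from passes over the data. The dates need not be consistently estimable. The guarantee thus covers weak, spurious and absent breaks, which are the cases on which tests and information criteria depend.
2. **Quadratic growth.** With high probability, every competing fit has a criterion value that exceeds the minimum by at least $\eta$ times its squared distance from the best fit. Here $1/\eta$ is of order $S\log T$, although there are about $T^S$ competing models. This holds for any design.
3. **Worst-case hardness.** Without noise the problem is NP-hard for $P=2$, and the exponent of any exact algorithm must grow linearly in $S$ under the exponential time hypothesis.

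Exact computation beyond common breaks has been a difficulty since Bai and Perron (1998, 2003), who use an iterative scheme when some coefficients do not break. Perron and Qu (2006) and Qu and Perron (2007) extend that scheme. Kim, Qu and Perron (2026) note that it is not guaranteed to reach the global optimum. For common breaks, pruning accelerates the exact recursion (Killick et al., 2012; Rigaill, 2015), and Acharya et al. (2016) give a fast approximate method. In panels, Qian and Su (2016) use convex penalties for common breaks, and Kaddoura (2025) does so for individual ones. Kaddoura (2026) obtains global minimizers by enumeration and points out that the within transformation blocks the known recursions. Grantham (2026) gives an exact functional recursion for parameters that persist across changes. We know of no earlier polynomial bound for exact estimation with individual dates, even for two regressors.

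The closest results in optimization concern quadratic programs with indicator variables. Bhathena et al. (2026) solve these under conditions on treewidth, volume growth and a margin, and Fattahi and Gómez (2026) give probabilistic guarantees for banded problems. In our problem the indicators act on jump sizes, in terms of which the Hessian is dense. The strategy of isolating the optimum by noise and then refining an approximation is due to Beier and Vöcking (2006). Coarse-to-fine dynamic programming is developed by Raphael (2001). Our proof of quadratic growth adapts the sliding paraboloid argument from elliptic equations (see Savin, 2007).

Section 2 describes the procedure and states the main results. Section 3 treats the worst case, Section 4 applies the results to fixed effects panels, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Estimation Procedure

### 2.1 Model

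A *path* is a sequence $\beta=(\beta_1,\dots,\beta_T)$ in $\mathbb R^P$, where $T\ge2$. The response $y\in\mathbb R^N$ consists of one block per period. The design is a linear map $\mathcal X$ with blocks

$$
(\mathcal X\beta)_t=A_t\beta_t+B_t\beta_{t-1},\qquad B_1=0 .
$$

A known orthogonal projection $M$ removes nuisance parameters. A time series or pooled regression has $B_t=0$ and $M=\mathrm{Id}$. If $X_t$ is the $n\times P$ regressor matrix of period $t$, the differenced equation of Bada et al. has $A_t=X_t$ and $B_t=-X_{t-1}$ for $t\ge 2$. Two-stage least squares uses first-stage fitted values as regressors. The within estimator is treated in Section 4.

A *date set* $\tau=(\tau_1,\dots,\tau_P)$ consists of subsets of $\{1,\dots,T-1\}$. Cutting the sample after each $t\in\tau_p$ gives the *regimes* of coefficient $p$. Let $\mathcal B(\tau)$ be the space of paths whose coordinates are constant on their regimes. Let $\operatorname{pen}(\tau)\in[0,\infty]$ be any function of the counts $|\tau_1|,\dots,|\tau_P|$. We call $\tau$ *admissible* if

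- $\sum_p|\tau_p|\le S$ and $\operatorname{pen}(\tau)<\infty$;
- every regime has at least $h$ periods;
- for each $t$, the set $\{p:t\in\tau_p\}$ belongs to a prescribed family $\mathcal J$.

The unrestricted model has $h=1$ and allows all subsets in $\mathcal J$. Other choices of $\mathcal J$ give pure, partial or groupwise structural change. Infinite penalties can be used to prescribe the numbers of jumps. A path is admissible if it lies in $\mathcal B(\tau)$ for some admissible $\tau$.

The estimator $(\hat\tau,\hat\beta)$ minimizes

$$
F(\tau,\beta)=\|M(y-\mathcal X\beta)\|^2+\operatorname{pen}(\tau)
\quad\text{over admissible }\tau\text{ and }\beta\in\mathcal B(\tau). \tag{2}
$$

We write $\hat F$ for the minimum, $V_\tau=M\mathcal X\mathcal B(\tau)$ for the space of fits, and $\Pi_\tau$ for the projection onto it. Each $V_\tau$ has dimension at most $d=P+S$, and there are at most $(PT)^S$ admissible date sets.

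### 2.2 Dyadic Anchors

The *dyadic intervals* are the Haar supports $\{(j-1)2^l+1,\dots,j2^l\}$, $l\ge0$, that lie in $\{1,\dots,T\}$. For such an $I$, let $I^+$ be its extension by $2|I|$ periods on each side. We say that $I$ *anchors* an interval $R$ if $I\subset R\subset I^+$.

Let $I$ be a largest dyadic subinterval of $R$. Then $R$ extends beyond $I$ by fewer than $|I|$ periods on one side and fewer than $2|I|$ on the other. Hence $I$ anchors $R$, and $|R|<4|I|$. We therefore use only anchors with $|I|>h/4$. Each period lies in $I^+$ for at most $5(1+\log_2T)$ anchors.

For each coefficient $p$ and anchor $I$ we keep a finite list $\mathcal L(p,I)$ of candidate levels. A *labelled path* is an admissible date set in which every regime of each coefficient $p$ carries an anchor $I$ and a level from $\mathcal L(p,I)$. It determines a pair $(\tau,\beta)$.

### 2.3 Multiresolution Search

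The search uses the design constants $\kappa$ and $\zeta$ of Assumption A below. We exclude the trivial case $My=0$ and set

$$
\varepsilon_r=3\cdot2^{-r}\sqrt{\kappa d}\,\|My\|,\qquad
m_r(I)=\frac{\varepsilon_r}{\sqrt{|I|}},\qquad
\Delta_r=4\kappa d\,\varepsilon_r^2 .
$$

Here $m_r(I)$ is the mesh of the list at $I$, and $\Delta_r$ bounds the cost of rounding to these meshes. Start with $\mathcal L(p,I)=\{-m_0(I),0\}$ and $\bar\beta=0$. In round $r=0,1,\dots$, proceed as follows.

1. Find a labelled path $(\tau^r,\beta^r)$ that minimizes
$$
G(\tau,\beta)=F(\tau,\beta)+\|(\mathrm{Id}-M)\mathcal X(\beta-\bar\beta)\|^2-\zeta\|\mathcal X(\beta-\bar\beta)\|^2 .
$$
2. Call a labelled path *competitive* if its value of $G$ is at most $F(\tau^r,\beta^r)+\Delta_r$. If all competitive paths have date set $\tau^r$, stop and return $\tau^r$ with its least squares coefficients.
3. Delete every list entry that no competitive path uses. Replace each remaining $b\in\mathcal L(p,I)$ by $b$ and $b+m_{r+1}(I)$. Set $\bar\beta=\beta^r$.

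If $M=\mathrm{Id}$, we take $\zeta=0$, so that $G=F$. In general the quadratic part of $G$ is $(1-\zeta)\|\mathcal X\beta\|^2$, which links only adjacent periods. Each round therefore reduces to a forward and a backward shortest path computation, described in Appendix A.3. The cost depends on how long the lists become.

### 2.4 Assumptions and Main Results

Probabilities are conditional on the design. Matrix norms are operator norms, and $C$ denotes absolute constants. Running times count arithmetic operations on real numbers. Fix $\delta\in(0,1/4)$.

**Assumption A** (design). There are constants $\kappa\ge1$, $\zeta\in[0,1/2]$, $\gamma\in(0,1]$ and an integer $w\ge1$ with the following properties.

(i) Every path $v$ satisfies $\|\mathcal Xv\|^2\le\kappa\sum_t\|v_t\|^2$. If $v_t=c$ throughout an interval $J$ of at least $w$ periods, then $\|\mathcal Xv\|^2\ge|J|\,\|c\|^2/\kappa$. Either $w=1$ or $h\ge14Pw$.

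(ii) $\|(\mathrm{Id}-M)\mathcal Xv\|^2\le\zeta\|\mathcal Xv\|^2$ whenever $v$ is a difference of two admissible paths.

(iii) $\|\Pi_\tau-\Pi_{\tau'}\|\ge\gamma$ for distinct admissible $\tau$ and $\tau'$.

**Assumption B** (errors).

(i) The vector $y$ has a positive, continuously differentiable density $f$. For some $L>0$, all $z\in\mathbb R^N$, all admissible $\tau,\tau'$ and all $g\in V_\tau+V_{\tau'}$,
$$
\log f(z+g)\ge\log f(z)+g'\nabla\log f(z)-\tfrac L2\|g\|^2 . \tag{3}
$$

(ii) There are an admissible pair $(\tau^\circ,\beta^\circ)$ and a number $\rho$ such that, with probability at least $1-\delta$,
$$
|g'(y-\mathcal X\beta^\circ)|\le\rho\|g\|\quad\text{for all admissible }\tau\text{ and all }g\in V_\tau+V_{\tau^\circ}.
$$

**Discussion of assumptions.** Assumption A (i) excludes local collinearity. A panel whose cross-sections have full rank has $w=1$ and needs no trimming. A single time series needs a window of $w>1$ periods. Part (ii) is vacuous when $M=\mathrm{Id}$.

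Part (iii) says that different dates define different models, and only $\log(1/\gamma)$ enters our bounds. If $w=1$, it holds automatically with $\gamma=1/(\kappa\sqrt{8T})$. If $M=\mathrm{Id}$, the models are distinct and the design has $B$-bit integer entries, it holds with $\log(1/\gamma)\le Cd(B+\log N)$. Both facts are proved in Appendix A.1.

Assumption B (i) bounds the noise from below. It holds with $L=\sigma^{-2}$ if $y$ is any random vector plus an independent $N(0,\sigma^2\mathrm{Id})$ vector, because $\log f(z)+\|z\|^2/(2\sigma^2)$ is then convex. Serial dependence, cross-section dependence and heteroscedasticity are thus allowed. Part (ii) bounds the noise and any misspecification from above. The search does not need to know $L$, $\rho$ or $\gamma$.

The following lemma converts closeness of fits into closeness of levels.

**Lemma 1.** *Suppose Assumption A (i) and (ii) hold. For admissible paths $\beta,\beta'$ and any interval $I$ with $|I|>h/4$, there is a period $t\in I$ such that*
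$$
|I|\,\|\beta_t-\beta'_t\|^2\le4\kappa d\,\|M\mathcal X(\beta-\beta')\|^2 .
$$

Our first theorem converts closeness of criterion values into closeness of fits. Define

$$
\Lambda=d\log(25PT)+\log(1/\delta)+L\{\rho^2+\operatorname{pen}(\tau^\circ)\},\qquad \eta=\frac{\delta}{7\Lambda}.
$$

**Theorem 1** (Quadratic growth). *Suppose Assumption B holds. With probability at least $1-3\delta$, a minimizer of (2) satisfies*
$$
F(\tau,\beta)-\hat F\ \ge\ \eta\,\|M\mathcal X(\beta-\hat\beta)\|^2 \tag{4}
$$
*for all admissible $\tau$ and all $\beta\in\mathcal B(\tau)$.*

Theorem 1 makes no assumption on the design. Its proof applies to any finite family of subspaces, for instance to best subset selection. A union bound over pairs of models separates their criterion values only by $T^{-O(S)}$. In (4), the number of models enters through its logarithm.

**Theorem 2** (Exact computation). *Suppose Assumption A holds.*

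*(i) For every $y$, if the search stops, it returns the global minimizer of (2).*

*(ii) Suppose also that Assumption B holds and $\zeta\le\eta/100$. With probability at least $1-4\delta$, the search stops within*
$$
C\Big\{d\log(PT)+\log\frac{\kappa(1+L\|y\|^2)}{\gamma\delta}\Big\}
$$
*rounds, and each round takes at most*
$$
T\left(\frac{C\kappa^2d^6h^2\Lambda\log^2T}{\delta}\right)^{P}+CNP^2 \tag{5}
$$
*operations and a bounded number of multiplications by $M$.*

Consider a correctly specified model with a penalty of BIC type, whose errors are sub-Gaussian at the scale $L^{-1/2}$. Then $\Lambda$ is of order $d\log(PT)+\log(1/\delta)$, whatever the sizes and locations of the jumps. For fixed $P$, the first term of (5) is $T^{1+o(1)}$ as soon as $S$, $h$, $\kappa$ and $1/\delta$ are $T^{o(1)}$.

Correct specification is needed only for near-linearity. One may always take $\beta^\circ=0$ and let $\rho$ be a bound on $\|y\|$. For fixed $P$ and $\zeta=0$, the running time is therefore polynomial for every $S$ and $h$, provided the other constants are polynomially bounded.

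**Remark 1.** Exponential dependence on $P$ is to be expected. With $T=2$ and $B_2=-A_2$, problem (2) contains best subset selection, which is NP-hard (Natarajan, 1995).

**Remark 2.** Assumption B (i) excludes lagged dependent variables, because we condition on the design. Part (i) of Theorem 2 is unaffected. Moreover, if $\zeta=0$, Assumptions A and B (ii) alone yield a solution within any $\epsilon>0$ of $\hat F$. The cost per round is then (5) with $\Lambda/\delta$ replaced by $1+\{\rho^2+\operatorname{pen}(\tau^\circ)\}/\epsilon$. See the end of Appendix A.3.

## 3 Worst-Case Complexity

The algorithm of Bai and Perron is fast on every data set, whereas Theorem 2 allows a small probability of a slow run. The next theorem shows that this difference cannot be removed.

**Theorem 3** (Hardness with two regressors). *Let $P=2$, $B_t=0$, $M=\mathrm{Id}$ and $h=1$, and prescribe the number of jumps of each coefficient. Consider rational data such that $\|y\|\le T^C$ and every $A_t'A_t$ has its eigenvalues in $[T^{-C},T^C]$.*

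*(i) Finding a minimizing date set is NP-hard.*

*(ii) Unless the exponential time hypothesis fails, no algorithm finds one in time $K(S)\,\ell^{o(S)}$, where $\ell$ is the input length and $K$ is any function.*

The exponential time hypothesis asserts that 3-SAT requires time exponential in the number of variables. Enumeration takes time $\ell^{S+O(1)}$, so its exponent is optimal up to a constant factor.

The instances in Theorem 3 satisfy Assumption A. By Theorem 2, adding independent Gaussian noise of variance $T^{-C}$ to any of them makes it solvable in polynomial time with high probability. The noise is therefore what makes the problem tractable.

## 4 Application: Panels with Two-Way Fixed Effects

The within transformation links all periods through $n$ individual effects. We carry at most $P$ directions of these effects as constant coefficients and let $M$ remove the rest.

In Model (1), let $y_t=(Y_{1t},\dots,Y_{nt})'/\sqrt n$. Let $X_t$ be the regressor matrix of period $t$, centred at its cross-section mean and divided by $\sqrt n$. Write $\bar X$ for its time average, and let the columns of $Q$ be an orthonormal basis of the column space of $\bar X$. Set

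$$
A_t=(X_t,\,Q),\qquad B_t=0,\qquad (Mz)_t=z_t-(\mathrm{Id}-QQ')\,\frac1T\sum_s z_s ,
$$

and forbid jumps in the coefficients of $Q$. After minimizing over these coefficients, $n\|M(y-\mathcal X\beta)\|^2$ equals the two-way within sum of squared residuals up to a constant. The persistence of the regressors is measured by

$$
\chi=\max_{J}\ \frac1{|J|}\Big\|\sum_{t\in J}(X_t-\bar X)\Big\|^2 ,
$$

where $J$ ranges over intervals. Unit-specific levels of the regressors do not affect $\chi$.

**Corollary 1** (Within estimator). *Fix $P$ and $c>0$, and suppose that in Model (1):*

- *the slopes $\beta^\circ$ have at most $S$ jumps in total, of any sizes and at any dates;*
- *the error vector is the sum of an $N(0,\sigma^2\mathrm{Id})$ vector and an independent vector $\tilde e$ with $E\exp(g'\tilde e)\le\exp(c\sigma^2\|g\|^2)$ for all $g$;*
- *every $A_t'A_t$ has its eigenvalues in $[1/\kappa,\kappa]$;*
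- *$S,\kappa,\chi\le(\log T)^c$ and $\|EY\|\le\sigma(nT)^c$.*

*Consider the within criterion with at most $S$ jumps, no trimming, and a penalty per jump in $[0,c\sigma^2\log T]$. There is a constant $K=K(P,c)$ such that for $T\ge K$, with probability at least $1-5/\log T$, the search returns the global minimizer after at most $nT(\log nT)^K$ operations, and*
$$
\frac1T\sum_t\|\hat\beta_t-\beta^\circ_t\|^2\le K\kappa\,\sigma^2\,\frac{(S+1)\log T}{nT}. \tag{6}
$$

The bound (6) is the usual one for least squares model selection. What is new is that this estimator can be computed. For comparison, the bound for the wavelet estimator in Theorem 1 of Bada et al., obtained under different assumptions, has $n^a$ with $a<1$ in place of $n$.

## 5 Conclusion

Allowing each coefficient its own break dates makes least squares NP-hard with two regressors. On noisy data, however, the exact estimator can be computed in polynomial time, and in near-linear time when jumps are few.

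The logarithmic factors in (5) are large, and we have not examined the practical speed of the search. Near-linear exact computation remains open for dynamic panels, for trimming proportional to $T$, and for a number of jumps that grows like a power of $T$.

## Appendix: Proofs

We use the following standard consequence of a $1/2$-net argument. If $E\exp(g'\xi)\le\exp(s^2\|g\|^2/2)$ for all $g$ in an $m$-dimensional subspace $U$, then

$$
\Pr\{\|\Pi_U\xi\|^2>8s^2(m\log5+x)\}\le e^{-x}. \tag{7}
$$

### A.1 Proof of Lemma 1 and of the bounds on $\gamma$

The dates of the two paths cut $I$ into at most $2S+1\le2d$ pieces. Because $|I|>h/4$, the number of pieces is also at most

$$
2P(|I|/h+1)+1\le14P|I|/h .
$$

The longest piece $J$ thus satisfies $|J|\ge|I|/(2d)$ and $|J|\ge w$. The path $v=\beta-\beta'$ is constant on $J$. For $t\in J$, Assumption A (i) gives $|I|\,\|v_t\|^2\le2\kappa d\|\mathcal Xv\|^2$. Assumption A (ii) gives $\|\mathcal Xv\|^2\le2\|M\mathcal Xv\|^2$, which proves the lemma. ∎

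Now let $w=1$ and suppose that $t\in\tau_p\setminus\tau'_p$. Let $v\in\mathcal B(\tau)$ be the indicator of the regime of $p$ that ends at $t$. For any $v'\in\mathcal B(\tau')$, the path $v-v'$ has norm at least $1/2$ at $t$ or at $t+1$. Hence $\|M\mathcal X(v-v')\|^2\ge1/(8\kappa)$, while $\|M\mathcal Xv\|^2\le\kappa T$. It follows that $\|\Pi_\tau-\Pi_{\tau'}\|\ge1/(\kappa\sqrt{8T})$.

For an integer design and $M=\mathrm{Id}$, the entries of $\Pi_\tau$ are fractions whose common denominator is a Gram determinant. By Hadamard's inequality this determinant is at most $(N4^{B+1})^d$. A nonzero entry of $\Pi_\tau-\Pi_{\tau'}$ therefore has modulus at least $(N4^{B+1})^{-2d}$.

### A.2 Proof of Theorem 1

We construct a map whose image consists of responses that satisfy (4). We then show that the map does not decrease volume and hardly decreases the density.

Put $\mu^\circ=M\mathcal X\beta^\circ$ and $\pi^\circ=\operatorname{pen}(\tau^\circ)$. For $z\in\mathbb R^N$, admissible $\tau$ and $\mu\in V_\tau$, write

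$$
F_z(\tau,\mu)=\|z-\mu\|^2+\operatorname{pen}(\tau).
$$

Criterion (2) equals $F_y(\tau,M\mathcal X\beta)$ up to a constant. Note that $\eta<1/9$.

*Step 1: the map.* Let $(\tau(z),\mu(z))$ minimize

$$
F_z(\tau,\mu)-\eta\|\mu-\mu^\circ\|^2, \tag{8}
$$

with ties broken by a fixed order of the date sets. Define

$$
g(z)=\mu(z)-\mu^\circ,\qquad \Psi(z)=z+\eta g(z).
$$

If $y=\Psi(z)$, expanding the squares shows that $F_y(\tau,\mu)-\eta\|\mu-\mu(z)\|^2$ differs from (8) by a term free of $(\tau,\mu)$. It is therefore minimized at $(\tau(z),\mu(z))$. This means that

$$
F_y(\tau,\mu)\ge F_y(\tau(z),\mu(z))+\eta\|\mu-\mu(z)\|^2
$$

for all $(\tau,\mu)$. Hence (4) holds for every $y\in\Psi(\mathbb R^N)$.

*Step 2: volume.* Adding the optimality inequalities for (8) at two points $z$ and $\tilde z$ gives $(z-\tilde z)'\{\mu(z)-\mu(\tilde z)\}\ge0$. Thus

$$
(z-\tilde z)'\{\Psi(z)-\Psi(\tilde z)\}\ge\|z-\tilde z\|^2,
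$$

and $\Psi$ is injective. On the Borel set $\{z:\tau(z)=\tau\}$ we have $\mu(z)=\Pi_\tau(z-\eta\mu^\circ)/(1-\eta)$. On this set $\Psi$ is affine, with determinant $(1-\eta)^{-\dim V_\tau}\ge1$. The images of these finitely many sets are disjoint. Changing variables on each of them yields

$$
\Pr\{y\in\Psi(\mathbb R^N)\}\ge\int f(z+\eta g(z))\,dz. \tag{9}
$$

*Step 3: density.* Let $U_\tau=V_\tau+\operatorname{span}(\mu^\circ)$, so that $g(z)\in U_{\tau(z)}$. Exponentiating (3) and integrating over $z$ gives

$$
E\exp\{g'\nabla\log f(y)\}\le\exp(L\|g\|^2/2)\qquad\text{for }g\in U_\tau .
$$

Put $H=d\log(25PT)+\log(1/\delta)$. Apply (7) with a union bound over $\tau$, and use Assumption B (ii). This gives a set $\mathcal E$ of probability at least $1-2\delta$ on which, for all admissible $\tau$,

$$
\|\Pi_{U_\tau}\nabla\log f(z)\|^2\le8LH,\qquad \|\Pi_{U_\tau}(z-\mu^\circ)\|\le\rho .
$$

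Fix $z\in\mathcal E$ and write $g=g(z)$. Comparison with $(\tau^\circ,\mu^\circ)$ in (8) gives $(1-\eta)\|g\|^2\le2\rho\|g\|+\pi^\circ$. Hence $\|g\|\le4\rho+\sqrt{2\pi^\circ}$, and $\|g\|^2\le18(\rho^2+\pi^\circ)$. Since $\Lambda=H+L(\rho^2+\pi^\circ)$,

$$
|g'\nabla\log f(z)|\le12\sqrt{HL(\rho^2+\pi^\circ)}\le6\Lambda,\qquad \tfrac L2\|g\|^2\le9\Lambda .
$$

By (3),

$$
\log f(z+\eta g)-\log f(z)\ge-6\eta\Lambda-9\eta^2\Lambda\ge-\delta .
$$

The right side of (9) is therefore at least $e^{-\delta}(1-2\delta)\ge1-3\delta$. ∎

### A.3 Proof of Theorem 2

The path $\bar\beta$ is always admissible. By Assumption A (ii), every labelled path satisfies

$$
F-2\zeta\|M\mathcal X(\beta-\bar\beta)\|^2\le G\le F. \tag{10}
$$

*Step 1: the optimum is never discarded.* Let $(\hat\tau,\hat\beta)$ be any minimizer. Anchor each of its regimes $R$ at a largest dyadic subinterval $I$, and round its level down to a multiple of $m_r(I)$. Call the resulting path $\hat\beta^{[r]}$.

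There are at most $d$ regimes, and each has $|R|<4|I|$. The error $v=\hat\beta^{[r]}-\hat\beta$ thus satisfies $\sum_t\|v_t\|^2\le4d\varepsilon_r^2$. Since $v\in\mathcal B(\hat\tau)$, the normal equations give

$$
F(\hat\tau,\hat\beta^{[r]})=\hat F+\|M\mathcal Xv\|^2\le\hat F+\Delta_r. \tag{11}
$$

By Lemma 1 with $\beta'=0$, every level $b$ of $\hat\beta$ satisfies $|I|b^2\le4\kappa d\|My\|^2<\varepsilon_0^2$. So the levels of $\hat\beta^{[0]}$ are in the initial lists.

Suppose the levels of $\hat\beta^{[r]}$ are in the lists of round $r$. By (10) and (11), this path is competitive. Its levels are kept, and the refinement produces those of $\hat\beta^{[r+1]}$. By induction, every round has a competitive path with dates $\hat\tau$. This proves (i).

*Step 2: competitive paths are nearly optimal.* From now on assume (4), and write $D(\beta)=\|M\mathcal X(\beta-\hat\beta)\|^2$. We show by induction that $\eta D(\bar\beta)\le8\Delta_r$ in round $r$. For $r=0$ this holds because $D(0)\le\|My\|^2\le\Delta_0$.

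Suppose it holds in round $r$. By (10), (4) and $\zeta\le\eta/100$, every labelled path satisfies

$$
F-G\le4\zeta\{D(\beta)+D(\bar\beta)\}\le\tfrac1{25}(F-\hat F+8\Delta_r).
$$

Rearranging,

$$
F-\hat F\le\tfrac{25}{24}(G-\hat F)+\tfrac13\Delta_r. \tag{12}
$$

By Step 1, $G(\tau^r,\beta^r)\le\hat F+\Delta_r$. Hence

$$
\eta D(\beta^r)\le F(\tau^r,\beta^r)-\hat F\le2\Delta_r=8\Delta_{r+1},
$$

which completes the induction. A competitive path consequently has $G\le\hat F+3\Delta_r$. By (12) and (4), it satisfies

$$
F-\hat F\le4\Delta_r,\qquad D(\beta)\le4\Delta_r/\eta. \tag{13}
$$

*Step 3: the lists stay short.* Suppose a competitive path uses $b\in\mathcal L(p,I)$. Its $p$th coordinate equals $b$ throughout $I$. By Lemma 1 and (13), some $t\in I$ satisfies

$$
|b-\hat\beta_{t,p}|\le8\kappa d\,\eta^{-1/2}\,m_r(I).
$$

The $p$th coordinate of $\hat\beta$ takes at most $d$ values, and $b$ is a multiple of $m_r(I)$. After refinement, every list therefore has at most $34\kappa d^2\eta^{-1/2}$ entries.

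*Step 4: the cost of a round.* Form a graph with one layer per period. For each coefficient $p$, a node in layer $t$ records

- an anchor $I$ with $t\in I^+$ and a level in $\mathcal L(p,I)$;
- the number of jumps of $p$ so far, which is at most $S$;
- the length of its current regime so far, truncated at $h$.

Nodes in the first layer have counts $0$ and lengths $1$. Along an edge from layer $t-1$ to layer $t$, each coefficient either continues or jumps. If it continues, it keeps its anchor, level and count, and its length is updated. A jump requires that the length equals $h$, that the old anchor ends by $t-1$, and that the new anchor begins at $t$ or later. It raises the count by one and resets the length to one. The set of jumping coefficients must lie in $\mathcal J$. Terminal nodes must have all lengths equal to $h$ and admissible counts.

Routes through this graph correspond exactly to labelled paths. Apart from the penalty, which is charged at the terminal node, $G$ is a sum of terms that each depend on one pair $(\beta_{t-1},\beta_t)$. We use these terms as edge lengths, with the term for $t=1$ charged at the initial node. Their coefficients cost $CNP^2$ operations and a bounded number of multiplications by $M$.

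A forward and a backward pass give the shortest route through every node and every edge. These values determine the minimizer of $G$, the list entries used by competitive paths, and whether any competitive path departs from the dates $\tau^r$.

By Step 3, each layer has at most $(C\kappa d^3h\,\eta^{-1/2}\log T)^P$ nodes. The number of edges between two layers is at most the square of this, and each edge costs $CP^2$ operations. This gives (5).

*Step 5: termination.* Let $F^*(\tau)=\min_{\beta\in\mathcal B(\tau)}F(\tau,\beta)$. For $\tau\ne\tau'$,

$$
F^*(\tau)-F^*(\tau')=y'(\Pi_{\tau'}-\Pi_\tau)y+\text{const}.
$$

The matrix $\Pi_{\tau'}-\Pi_\tau$ has a unit eigenvector $g\in V_\tau+V_{\tau'}$ whose eigenvalue has modulus at least $\gamma$. Along any line with direction $g$, the difference is a quadratic with this leading coefficient. It therefore lies in $[-\Delta,\Delta]$ on a set of length at most $2\sqrt{2\Delta/\gamma}$.

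By (3), $\int f(z+sg)\,ds\ge f(z)\sqrt{2\pi/L}$ for every $z$. So the conditional density of $y$ along each such line is at most $\sqrt{L/(2\pi)}$, and

$$
\Pr\{|F^*(\tau)-F^*(\tau')|\le\Delta\}\le2\sqrt{L\Delta/\gamma}.
$$

Take $\Delta_*=\gamma\delta^2/\{L(PT)^{4S}\}$. By a union bound, with probability at least $1-\delta$ any two values $F^*(\tau)$ differ by more than $\Delta_*$. Once $4\Delta_r\le\Delta_*$, (13) forces every competitive path to have dates $\hat\tau$, and the search stops. Since $\Delta_r=36\kappa^2d^2\|My\|^24^{-r}$, this happens within the stated number of rounds. Together with Theorem 1, this proves (ii). ∎

For Remark 2, let $\zeta=0$. By Step 1, $F(\tau^r,\beta^r)\le\hat F+\Delta_r$. Competitive paths thus have $F\le F(\tau^\circ,\beta^\circ)+2\Delta_r$. On the event in Assumption B (ii), this implies

$$
\|M\mathcal X(\beta-\beta^\circ)\|^2\le C\{\rho^2+\operatorname{pen}(\tau^\circ)+\Delta_r\}.
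$$

Repeat Steps 3 and 4 with $\beta^\circ$ in place of $\hat\beta$, and stop at the first round with $\Delta_r\le\epsilon$.

### A.4 Proof of Theorem 3

We reduce from the following selection problem. Given rationals $c_{ij}\in[0,1/(2k))$ for $i\le k$ and $j\le m$, and a target $c\in[0,1/2)$, decide whether $\sum_ic_{ij_i}=c$ for some indices $j_1,\dots,j_k$. For $m=2$ this contains Subset Sum, after rescaling.

Call the two coefficients $x$ and $b$. The jump dates of $b$ will choose the indices, and the levels of $x$ will accumulate the chosen numbers. Carrying partial sums along a chain of variables is a familiar device (see Bienstock and Muñoz, 2018). The task here is to make break dates perform the selection.

*Step 1: constants.* Put

$$
W=10^4k^2m,\qquad \phi=1-\frac1{2k},\qquad a_{ij}=1+\frac{j-1+c_{ij}}W\in[1,2].
$$

Note that $\phi^k\ge1/2$. For an integer $0\le q\le k(m-1)$, let $a^*=k+(q+c)/W$. The selection problem has a solution if and only if $\sum_ia_{ij_i}=a^*$ has one for some $q$. We build one regression for each $q$.

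The sample consists of $k$ blocks of $m+3$ periods. In block $i$, suppressing that index, define for $1\le j\le m$

$$
\Omega_j=\frac{Wa_j^2}{1+a_j^2},\qquad R_j=\frac{\phi^{i-1}Wa_j}{1+a_j^2}.
$$

Set $\Omega_0=R_0=R_{m+1}=0$ and $\Omega_{m+1}=W+\phi-2$. For $1\le j\le m+1$, let

$$
\omega_j=\Omega_j-\Omega_{j-1},\qquad z_j=(R_{j-1}-R_j)/\omega_j .
$$

Consecutive $a_j$ differ by between $1/(2W)$ and $3/(2W)$. On $[1,2]$, the derivative of $a^2/(1+a^2)$ lies in $[4/25,1/2]$, and that of $a/(1+a^2)$ has modulus at most $1/8$. It follows that

$$
\begin{gathered}
\omega_1\ge W/2,\qquad \omega_{m+1}\ge W/6,\qquad 2/25\le\omega_j\le3/4\quad(2\le j\le m),\\
|z_j|\le3,\qquad z_1\le-1/4,\qquad z_{m+1}>0.
\end{gathered} \tag{14}
$$

*Step 2: the regression.* Within a block, the periods contribute the following squared residuals:

$$
\begin{array}{ll}
\omega_j(b_t-x_t-z_j)^2&\text{in period }j\le m+1,\\
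(b_t-(2-\phi)x_t)^2&\text{in period }m+2,\\
(b_t-x_t)^2&\text{in period }m+3 .
\end{array}
$$

We prescribe $k$ jumps for $x$ and $2k-1$ jumps for $b$. The *required* jumps are those of $x$ just before the last period of each block, and those of $b$ between blocks. They divide $x$ into $k+1$ regimes, whose levels we denote by $x^{(0)},\dots,x^{(k)}$.

Let $\nu=(1-\phi)^3/\phi$. In each period of each of the first $k$ regimes of $x$, add the term $\nu x_t^2$ divided by the length of that regime. In period $T$, add

$$
(1/\phi-1)x_T^2+(x_T-\phi^ka^*)^2 .
$$

By binary expansion, a positive rational $u/v=uv/v^2$ is a sum of $O(1+\log uv)$ rational squares. The criterion is thus that of a regression with rational data and polynomially many observations per period. In each period, the Gram matrix has trace at most $T^C$ and determinant at least $T^{-C}$. Its eigenvalues therefore lie in $[1/\kappa,\kappa]$ for some $\kappa\le T^C$.

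To enforce the required jumps, add $\mathcal X\beta^\sharp$ to the response $y$. Here $\beta^\sharp$ has exactly these jumps, each of a polynomially bounded integer size $\Gamma>4\sqrt\kappa\|y\|$. For a date set that contains them, the residual norm is unchanged and at most $\|y\|$. For any other date set, it is at least $\Gamma/(2\sqrt\kappa)-\|y\|>\|y\|$. We may therefore analyse the original criterion with the required jumps imposed. This leaves $k$ free jumps of $b$.

*Step 3: one free jump per block.* Take $x=0$, and in each block let $b$ equal $z_1$ in the first period and $z_{m+1}$ afterwards. By (14), this costs at most $27km+4k^2<W/128$.

If $b$ has no jump among the first $m+1$ periods of some block, then periods $1$ and $m+1$ alone cost at least

$$
\frac{\omega_1\omega_{m+1}}{\omega_1+\omega_{m+1}}(z_{m+1}-z_1)^2\ge\frac W{128}.
$$

Hence a minimizer has exactly one free jump in each block $i$, after some period $j_i\le m$.

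*Step 4: the concentrated criterion.* Consider block $i$. Write $j=j_i$, $x=x^{(i-1)}$, $x'=x^{(i)}$, $\xi=x'-\phi x$ and $\bar\Omega_j=W+\phi-\Omega_j$. Minimize over the two levels of $b-x$ in the block, and include the term $\nu x^2$. Up to a constant that does not depend on $j$, what remains is

$$
(1-\phi)^2x^2+(x'-x)^2+\nu x^2-\frac{R_j^2}{\Omega_j}-\frac{(R_j+\xi)^2}{\bar\Omega_j}.
$$

Comparing coefficients verifies the identities

$$
(1-\phi)^2x^2+(x'-x)^2+\nu x^2=\frac{\xi^2}\phi+\Big(\frac1\phi-1\Big)(x^2-x'^2),
$$

$$
\frac{\xi^2}\phi-\frac{R_j^2}{\Omega_j}-\frac{(R_j+\xi)^2}{\bar\Omega_j}
=\Big(\frac1\phi-\frac1{\bar\Omega_j}\Big)(\xi-\phi^ia_j)^2-\phi^{2i-2}W .
$$

For the second one, put $u=W/(1+a_j^2)$ and use $\Omega_j=a_j^2u$, $\bar\Omega_j=\phi+u$ and $R_j=\phi^{i-1}a_ju$.

Summing over the blocks, the criterion equals a constant that does not depend on the $j_i$, plus

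$$
\Big(\frac1\phi-1\Big)(x^{(0)})^2+\sum_{i=1}^k\Big(\frac1\phi-\frac1{\bar\Omega_{ij_i}}\Big)\big(x^{(i)}-\phi x^{(i-1)}-\phi^ia_{ij_i}\big)^2+\big(x^{(k)}-\phi^ka^*\big)^2 .
$$

All weights are positive. The expression vanishes exactly when $x^{(i)}=\phi^i\sum_{l\le i}a_{lj_l}$ for all $i$ and $\sum_ia_{ij_i}=a^*$. So if this equation has a solution, every minimizing date set provides one. At most $km$ regressions thus decide the selection problem. Taking $m=2$ proves (i).

*Step 5: the exponent.* Under the exponential time hypothesis, there is $c_0>0$ such that Subset Sum with $v$ integers of $O(v)$ bits cannot be solved in time $O(2^{c_0v})$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the standard reduction from 3-SAT.

Split the integers into $k$ groups and list the $m=2^{\lceil v/k\rceil}$ subset sums of each group, with repetitions if necessary. For fixed $k$, our regressions have $S=3k-1$ and input length $2^{v/k+o(v)}$. An algorithm as in (ii) would solve all of them in time $O(2^{c_0v})$ once $k$ is large enough. This proves (ii). ∎

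### A.5 Proof of Corollary 1

Here $K$ denotes constants that depend only on $P$ and $c$. There are at most $2P$ coefficients. Assumption A (i) holds with $w=1$.

A difference $v$ of admissible paths is constant on each of at most $2d$ intervals. Let $\tilde v_t$ be its slope part. Since $\mathrm{Id}-QQ'$ annihilates $Q$ and $\bar X$, the Cauchy–Schwarz inequality gives

$$
\|(\mathrm{Id}-M)\mathcal Xv\|^2\le\frac1T\Big\|\sum_t(X_t-\bar X)\tilde v_t\Big\|^2\le\frac{2d\chi}T\sum_t\|v_t\|^2\le\frac{2d\kappa\chi}T\|\mathcal Xv\|^2 .
$$

For large $T$, Assumption A (ii) thus holds with $\zeta=2d\kappa\chi/T$. Assumption A (iii) then follows from Appendix A.1.

Take $\delta=1/\log T$. Assumption B (i) holds with $L=n/\sigma^2$. Complete the true slopes by the constant coefficients $Q'\alpha/\sqrt n$. Every $g\in V_\tau+V_{\tau^\circ}$ is orthogonal to the time effects and to the remaining individual effects, so $g'(y-\mathcal X\beta^\circ)=g'e/\sqrt n$. By (7) and a union bound, Assumption B (ii) holds with $\rho^2\le K\sigma^2d\log T/n$. After division by $n$, the penalty at $\tau^\circ$ obeys the same bound.

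It follows that $\Lambda\le Kd\log T$, and hence $\zeta\le\eta/100$ for large $T$. By Markov's inequality, $L\|y\|^2\le(nT)^K$ with probability at least $1-\delta$. A multiplication by $M$ costs $KnT$ operations. Theorem 2 now gives the running time.

Finally, let $g=M\mathcal X(\hat\beta-\beta^\circ)$. Because $\hat F\le F(\tau^\circ,\beta^\circ)$, on the event in Assumption B (ii) we have $\|g\|^2\le2\rho\|g\|+\operatorname{pen}(\tau^\circ)$. Also $\sum_t\|\hat\beta_t-\beta^\circ_t\|^2\le2\kappa\|g\|^2$, which gives (6). After enlarging $K$, this event and the bound on $\|y\|$ together fail with probability at most $\delta$. The total failure probability is therefore at most $5\delta$. ∎
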